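# Safe non-smooth black-box optimization under the Mangasarian–Fromovitz condition: a sharp threshold for exponential complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known polynomial measurement bound for safe non-smooth black-box optimization assumes that the gradient of a *smoothed* constraint stays away from zero near the boundary. We ask whether a uniform Mangasarian–Fromovitz constraint qualification (MFCQ) can replace this assumption. Let $\kappa$ be the ratio of the Lipschitz constant to the MFCQ constant. In large dimension $d$, MFCQ survives smoothing over a ball if $\kappa-1\le c/\ln^2 d$, and it can be destroyed if $\kappa-1\ge C/\ln^2 d$.

We then count the noisy measurements needed to find an $\eta$-KKT pair of the smoothed problem. The smoothing radius is proportional to $\eta$, the initial gap $\Delta$ and the other constants are fixed, $d\to\infty$, and $e^{-o(d)}\le\eta\le o(1)$. For every $\kappa>1$, the complexity of safe algorithms jumps from polynomial to $e^{\Theta(d)}$ as $\eta$ falls below $2\Delta/\ln d$. The coefficient of $d$ in the exponent is $\exp(-\Theta(1/\sqrt{\kappa-1}))$ for $\kappa\le2$, and lies between $\ln(\kappa/2)$ and $\ln\kappa$ for $\kappa>2$. Algorithms that may violate the constraints are still polynomial at $\eta=\Delta/\ln d$, but are also exponential for $\eta=o(1/d)$.

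## 1 Introduction

**Motivation.** A safe black-box algorithm has to solve a constrained problem from noisy function values without measuring at an infeasible point. Usmanova, Krause and Kamgarpour (2020) proposed a log barrier method for Lipschitz problems of this kind. They state a bound of $\tilde O(d^3/\eta^9)$ measurements for an approximate KKT pair of a smoothed problem. Its polynomial dependence on $d$ is the main attraction compared with safe Bayesian optimization.

The bound requires the gradient of the smoothed constraint to be large near the boundary (their Assumption 2). We call this the *smoothed qualification*. Their Appendix C argues that it follows from a version of MFCQ, which is easier to check. For a fixed continuously differentiable problem on a compact set, this is true once the smoothing radius is small enough. The method, however, sets the radius from the accuracy and the slopes alone. We determine when the implication holds uniformly, and what safe optimization costs if only MFCQ is known.

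**Related work.** For problems with Lipschitz gradients, Usmanova, As, Kamgarpour and Krause (2024) obtain $O(d^2/\eta^7)$ safe measurements under a uniform MFCQ. Their constants depend on the smoothness. For Lipschitz problems with exact first-order information, Grimmer and Jia (2025) reach Goldstein KKT points in polynomially many steps. They assume a strengthening of MFCQ that involves all subgradients in a ball. Neither result covers Lipschitz problems under the pointwise condition.

The closest lower bound is due to Kornowski, Padmanabhan and Shamir (2024), who build on Kornowski and Shamir (2022). In the unconstrained case, they show that local algorithms can need exponentially many queries to approach a local minimum of a 1-Lipschitz function. This holds even if all subgradients away from the global minima have norm at least $1/100$. Their function hides its descent direction in a random cone, and we use the same device for $\kappa>2$. Such a cone can be narrow only if the Lipschitz constant is well above the slope, so ratios near one need a different construction. Table 1 compares the results.

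| Work | Functions | Qualification | Oracle | Number of calls |
|---|---|---|---|---|
| Usmanova et al. (2020) | Lipschitz | smoothed | noisy values, safe | $\tilde O(d^3/\eta^9)$ |
| Usmanova et al. (2024) | Lipschitz gradients | MFCQ | noisy values, safe | $O(d^2/\eta^7)$ |
| Grimmer and Jia (2025) | Lipschitz | Goldstein | exact first order | polynomial |
| Kornowski et al. (2024) | Lipschitz, unconstrained | slope ratio $100$ | exact local | $e^{\Omega(d)}$ |
| **This work** | Lipschitz | MFCQ, any $\kappa>1$ | noisy values, safe | $d^{O(1)}$ above $\eta=2\Delta/\ln d$, $e^{\Theta(d)}$ below |

*Table 1: Oracle complexity under different qualifications. The optimality criteria differ between rows. The last row uses the criterion of the first, in the regime (3) below.*

**Our contributions.** We construct a random smooth function whose gradient norm is almost one everywhere, and which is nevertheless almost zero at each fixed point of a ball with overwhelming probability (Lemma 1). We use it in three ways.

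- We show that MFCQ implies the smoothed qualification up to $\kappa=1+\Theta(1/\ln^2d)$ and no further (Theorem 6).
- For fixed constants and growing dimension, we locate the accuracy at which safe optimization becomes exponentially hard, including the leading constant. We bound the exponent from both sides (Theorem 8). The upper bounds come from a barrier method with a restoration step.
- For queries in a very large ball, we extend the hardness of local descent from slope $1/100$ to every slope below one (Corollary 2).

## 2 Problem statement

**Notations and definitions.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $\partial f$ for the Clarke subdifferential. The vectors $b$ and $s$ are uniform on the unit ball and the unit sphere of $\mathbb R^d$. The smoothing of $f$ and its gradient (Flaxman et al., 2005) are

$$f_\nu(x)=\mathbb E f(x+\nu b),\qquad \nabla f_\nu(x)=\frac d\nu\,\mathbb E\,[f(x+\nu s)\,s].\tag{1}$$

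If $f$ is 1-Lipschitz, then so is $f_\nu$, we have $|f_\nu-f|\le\nu$, and $\nabla f_\nu$ is $(d/\nu)$-Lipschitz. Positive constants $c,C$ may change between occurrences.

**Problem formulation.** The problem is

$$\min_{x\in\mathbb R^d} f^0(x)\quad\text{subject to}\quad f^c(x):=\max_{1\le i\le m}f^i(x)\le0,\tag{2}$$

with unknown Lipschitz functions $f^i$ on $\mathbb R^d$. After dividing by the Lipschitz constant, we take them to be 1-Lipschitz.

**Assumption 1.** *A known point $x_0$ satisfies $f^c(x_0)\le-\beta$ and $f^0(x_0)-\inf f^0\le\Delta$.*

**Assumption 2 (uniform MFCQ).** *If $|f^c(x)|\le\beta$, then every $g\in\partial f^c(x)$ has $\|g\|\ge1/\kappa$.*

For continuously differentiable constraints, Assumption 2 holds if at each such $x$ some unit vector $v$ has $\langle v,\nabla f^i(x)\rangle\ge1/\kappa$ for all maximizing $i$. We say that $f$ is *$\kappa$-regular* on a set if it is 1-Lipschitz and its Clarke subgradients there have norm at least $1/\kappa$.

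**Information.** A measurement at $x$ returns $f^i(x)+\xi^i$ for $i=0,\dots,m$. The noise is zero-mean, $\sigma^2$-sub-Gaussian, and independent between measurements. Algorithms may be randomized and adaptive, and they know the constants.

**Goal.** Let $\nu=\varrho\eta$ with $\varrho\in(0,1]$. As in Usmanova et al. (2020), we seek an *$\eta$-KKT pair* $(x,\lambda)$ of the smoothed problem:

$$\lambda\ge0,\quad f^c_\nu(x)\le0,\tag{KKT.1}$$
$$-\lambda f^c_\nu(x)\le\eta,\tag{KKT.2}$$
$$\|\nabla f^0_\nu(x)+\lambda\nabla f^c_\nu(x)\|\le\eta.\tag{KKT.3}$$

Let $N_{\rm any}$ be the least number of measurements with which some algorithm returns such a pair with probability at least $1-\delta$ on every problem satisfying Assumptions 1 and 2. Define $N_{\rm safe}$ in the same way, with success also requiring $f^c\le0$ at every measured point.

For these two quantities we fix $m$, $\varrho$, $\kappa>1$, $\beta,\Delta,\sigma>0$ and $\delta\in(0,1/2)$, and consider

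$$d\to\infty,\qquad \eta=\eta_d\to0,\qquad \ln(1/\eta)=o(d).\tag{3}$$

The exponents in our bounds are

$$(E_-,E_+)=\begin{cases}\big(e^{-C/\sqrt{\kappa-1}},\ e^{-c/\sqrt{\kappa-1}}\big),&1<\kappa\le2,\\[2pt] \Big(\ln\dfrac{\kappa^2}{2\sqrt{\kappa^2-1}},\ \ln\kappa\Big),&\kappa>2,\end{cases}\tag{4}$$

for suitable absolute constants $c,C$. In the second case $E_->\ln(\kappa/2)$.

## 3 Proposed approach

MFCQ guarantees a direction into the feasible set. We first show how well this direction can be hidden, and then how quickly it can be found.

### 3.1 Functions with a hidden slope

**Lemma 1.** *There are absolute constants $C_0,\omega_0>0$ with the following property. For $n\ge2$, $0<\omega\le\omega_0$ and $0<\varepsilon\le R$, there is a random $C^\infty$ function $W:\mathbb R^n\to\mathbb R$ such that:*

1. *Every realization satisfies $\big|\|\nabla W(y)\|-1\big|\le C_0\omega^2$ and $|W(y)|\le\|y\|+R$ for all $y$.*
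2. *For each fixed $y$, with probability at least $1-C_0\ln(eR/\varepsilon)\exp(-ne^{-C_0/\omega})$, we have $|W(y)|\le\varepsilon$ if $\|y\|\le R$, and $|W(y)|\le\omega^2\|y\|/2$ otherwise.*

**Proof sketch:** A random linear function of slope one is small at most points. Where it is small, we turn its gradient through a right angle until it becomes the gradient of a random trigonometric sum on a finer scale. That sum also has slope about one at most points, and it is much smaller. We then repeat. Each turn takes place only where the previous one is complete, so errors in the gradient norm do not accumulate. The full proof is in Appendix A.

Rotation over many scales goes back to John (1961), and the use of successively finer oscillations to Nash (1954). Here concentration of measure makes all the transition regions exponentially rare.

The construction also resists exact oracles. An oracle is *local* if its answer depends only on the function in an arbitrarily small neighborhood of the query. For instance, it may return all derivatives.

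**Corollary 2.** *Let $1<\kappa\le2$ and $d\ge2$. Suppose a randomized algorithm makes $N$ queries of norm at most $2^N$ to a local oracle. Then there is a $C^\infty$ function with $1/\kappa\le\|\nabla f\|\le1$ on $\mathbb R^d$ such that $|f|\le2^{-N}$ at all queries, with probability at least $1-14N^2\exp(-de^{-C/\sqrt{\kappa-1}})$.*

The proof is also in Appendix A. For problem (2) we need a function that appears to have a minimum although it has no critical point.

**Lemma 3.** *Let $\kappa>1$ and $0<E<E_-$. There are $0<\ell\le L'<1$ and $C$ with the following property. For $n\ge3$ and $0<\varepsilon\le1\le R$, there is a random $C^\infty$ function $V$ on $\mathbb R^n$ with $1/\kappa\le\|\nabla V\|\le L'$ everywhere. For each fixed $y$, with probability at least $1-C\ln(eR/\varepsilon)e^{-En}$,*

$$\big|V(y)-\ell\|y\|\big|\le\varepsilon\ \text{ if }\|y\|\le R,\qquad V(y)\ge\ell\|y\|/2\ \text{ if }\|y\|>R.$$

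For the proof see Appendix B.

### 3.2 Finding a direction into the feasible set

**Fact 1.** *If $f$ is $\kappa$-regular on $\mathbb B(y,R)$, then there are unit vectors $u_\pm$ with $f(y+Ru_+)\ge f(y)+R/\kappa$ and $f(y-Ru_-)\le f(y)-R/\kappa$.*

To see this, minimize $f+l\|\cdot-y\|$ over the ball, where $l<1/\kappa$. An interior minimizer would give a subgradient of $f$ of norm at most $l$. Hence some boundary point has value at most $f(y)-lR$. Let $l\to1/\kappa$, and apply the same argument to $-f$.

When $\kappa$ is close to one, a single direction works over a wide range of scales.

**Lemma 4.** *There is an absolute constant $C_1\ge1$ with the following property. Let $f$ be $\kappa$-regular on $\mathbb B(x,R)$, and let $0<r\le R/4$. Then there is a unit vector $u$ such that, for all $y\in\mathbb B(x,r)$, $0<t\le r$ and $\|v\|\le t$,*

$$|f(y+v)-f(y)-\langle u,v\rangle|\le C_1t\Big(\sqrt{\kappa-1}\,\ln\frac{er}t+\frac rR\Big).$$

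**Lemma 5.** *Let $E>E_+$. There are constants $\zeta,c_1\in(0,1)$ such that the following holds for large $d$. Suppose $f^c$ is $\kappa$-regular on $\mathbb B(y,R)$ with $R\le1$, and put $r=c_1R$. Then $e^{Ed}\,\mathrm{poly}(1/R,\ln(1/\delta'))$ measurements in $\mathbb B(y,R)$ suffice to find, with probability at least $1-\delta'$, a point $y'$ with*

$$\|y'-y\|=r,\qquad f^c(y')\le f^c(y)-\zeta r.$$

For the proofs see Appendices C and D.

### 3.3 Log barrier method with restoration

A sampling ball need not be entirely feasible. It is enough that the points drawn from it are.

**Fact 2.** *If $f$ is 1-Lipschitz and $w$ is either $b$ or $s$, then $\mathbb P\{|f(x+\nu w)-f_\nu(x)|>\nu t\}\le Ce^{-cdt^2}$ for all $t>0$.*

This follows from Lévy's inequality on the sphere (Ledoux, 2001) and $\mathbb P\{1-\|b\|>t\}\le e^{-dt}$. It allows a margin of about $\nu/\sqrt d$ in place of $\nu$.

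Put $\alpha(x)=-f^c_\nu(x)$ and $\lambda(\alpha)=\eta/(\alpha+\alpha^2)$. We use a barrier that is bounded below:

$$B=f^0_\nu+\eta\ln(1+1/\alpha),\qquad \nabla B=\nabla f^0_\nu+\lambda(\alpha)\nabla f^c_\nu.$$

Gradient descent on a barrier follows Hinder and Ye (2019) and Usmanova et al. (2020). We add the smaller margin and Step 2.

> **Algorithm 1: Log barrier method with restoration**
>
> *Input:* $x=x_0$ and a margin $\alpha_0\in(0,\nu]$. Set $\epsilon=\eta\alpha_0^2/16$ and $\gamma=\eta\alpha_0^2/(6d)$. Take $r,\zeta$ from Lemma 5 with $R=\alpha_0/2$. Repeat:
>
> 1. Measure at random points $x+\nu b$ and $x+\nu s$. Compute an estimate $\hat\alpha\in[\alpha(x),\alpha(x)+\epsilon]$, and estimates $G^0,G^c$ within $\epsilon$ of $\nabla f^0_\nu(x),\nabla f^c_\nu(x)$. Put $g=G^0+\lambda(\hat\alpha)G^c$.
> 2. If $\hat\alpha<3\alpha_0$, start from one of the sampled points and apply Lemma 5 successively $\lceil2\nu/(\zeta r)\rceil$ times. Replace $x$ by the final point.
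> 3. Otherwise, if $\|g\|\le3\eta/4$, return $(x,\lambda(\hat\alpha))$.
> 4. Otherwise, replace $x$ by $x-\gamma g/\|g\|$.

## 4 Safety and complexity analysis

### 4.1 The constraint qualification after smoothing

**Theorem 6.** *There are absolute constants $c,C,d_0$ such that the following holds for all $d\ge d_0$ and $\nu>0$.*

*(a) If $\kappa\le1+c/\ln^2d$ and $f$ is $\kappa$-regular on $\mathbb B(x,C\nu)$, then $\|\nabla f_\nu(x)\|\ge1/2$.*

*(b) If $\kappa\ge1+C/\ln^2d$, there is a $C^\infty$ function with $1/\kappa\le\|\nabla f\|\le1$ on $\mathbb R^d$ and $\nabla f_\nu(0)=0$.*

**Proof.** (a) Apply Lemma 4 with $r=\nu$, $R=C\nu$ and $t=\nu/(4d)$. For small $c$ and large $C$, the error is at most $t/4$. Averaging over $y\in\mathbb B(x,\nu)$ gives $f_\nu(x+tu)-f_\nu(x)\ge3t/4$. Hence $\langle\nabla f_\nu(x),u\rangle\ge3/4-dt/(2\nu)=5/8$.

(b) By scaling, let $\nu=1$. Use Lemma 1 with $n=d$, $R=1$, $\varepsilon=d^{-2}$ and $\omega=2C_0/\ln d$. The exceptional probability is $O(e^{-\sqrt d}\ln d)$, and $|W|\le2$ on the unit ball. By (1), $\mathbb E\|\nabla W_\nu(0)\|\le2/d\le\omega^2$.

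Choose a realization for which $g=\nabla W_\nu(0)$ has norm at most $\omega^2$. Then $W-\langle g,\cdot\rangle$ has zero smoothed gradient at the origin, and its gradient norm is within $(C_0+1)\omega^2$ of one. Divide it by $1+(C_0+1)\omega^2$. ∎

Adding a constant places $f_\nu(0)$ at any level. So in case (b) the smoothed qualification fails although MFCQ holds on all of $\mathbb R^d$.

### 4.2 Safety

**Proposition 7.** *Let Assumptions 1 and 2 and (3) hold. Put $\alpha_0=C_*\nu\sqrt{\ln(d/\eta)/d}$ with a large constant $C_*$. For large $d$, with probability at least $1-\delta$, Algorithm 1 measures only at feasible points and returns an $\eta$-KKT pair. It makes $\mathrm{poly}(d/\eta)$ calls to Lemma 5 and $\mathrm{poly}(d/\eta)$ other measurements.*

**Proof sketch:** Step 1 is safe by Fact 2, and Step 2 by Lipschitz continuity. A restoration raises the objective by $O(\eta)$ and lowers the barrier term by about $\eta\ln(\nu/\alpha_0)$. The second quantity dominates, so every round that does not return decreases $B$. The full proof is in Appendix E.

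### 4.3 Complexity

**Theorem 8.** *In the regime (3), with $E_\pm$ as in (4), the following holds.*

*(a) If $\liminf\eta\ln d>2\Delta$, then $N_{\rm safe}\le d^{O(1)}$. This does not need Assumption 2.*

*(b) If $\limsup\eta\ln d<2\Delta$, then*

$$e^{(E_--o(1))d}\le N_{\rm safe}\le e^{(E_++o(1))d}.$$

*(c) Without the safety requirement,*

$$(1-o(1))\min\{2\Delta/\eta,\ E_-d\}\le\ln N_{\rm any}\le O(1/\eta+\ln d).$$

*The lower bounds hold with Gaussian noise, a known convex objective and a single $C^\infty$ constraint.*

**Proof sketch:** Barrier descent keeps a margin of order at least $e^{-\Delta/\eta}$. Sampling is safe when this exceeds $d^{-1/2+o(1)}$, which gives (a).

For the lower bounds we place the function of Lemma 3 inside the constraint. It makes MFCQ true, but an algorithm with fewer than $e^{(E_--o(1))d}$ measurements cannot exploit its slope. In the part of the problem that the algorithm can see, every KKT pair has margin at most about $e^{-\Delta/\eta}$. Once this is well below $\nu/\sqrt d$, the sign of $f^c_\nu$ at such a pair depends on values outside the feasible set, which a safe algorithm never observes. An unrestricted algorithm can observe them, but needs about $e^{2\Delta/\eta}$ measurements to determine the sign. The full proof is in Appendix F.

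**Corollary 9.** *For every $\kappa>1$ and $\eta=\Delta/\ln d$, we have $N_{\rm any}=d^{O(1)}$ and $N_{\rm safe}=e^{\Theta(d)}$. If $\eta=o(1/d)$ in (3), both quantities are $e^{\Theta(d)}$.*

**Remark:** No bound of the form $\mathrm{poly}(d,1/\eta)$ can therefore hold under MFCQ and Lipschitz continuity alone. This is consistent with the results for smooth problems, because we place no bound on second derivatives. Our upper bounds count measurements, not arithmetic operations. The returned point satisfies the smoothed constraint (KKT.1), and it is not itself measured. We do not determine the exact exponent: the constants in (4) differ for $\kappa\le2$, and a factor below two remains in the base for $\kappa>2$.

## Appendix A. Proofs of Lemma 1 and Corollary 2

All constants in this appendix are absolute. Decreasing $\omega$ by at most a factor of two, we assume $\omega=\pi/(2J)\le1/10$ for an integer $J$. Put $\theta=\omega5^{-J}$, so that $\theta\ge e^{-C/\omega}$.

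For $i\ge0$ let $T_i=(1+2^{-i})/2$. Choose a smooth $\chi_i:\mathbb R\to[0,1]$ that equals one on $[-T_{i+1},T_{i+1}]$, has support in $(-T_i,T_i)$, and satisfies $|\chi_i'|\le C2^i$. Then $\chi_i=1$ in a neighborhood of $\operatorname{supp}\chi_{i+1}$ and of $[-1/2,1/2]$.

**A turn in the plane.** We construct a smooth function $S(t,p,q)$, for $t\in[0,1]$, with three properties:

- (S1) $|S-p|\le1$, and $S=p$ if $t=0$ or $|p|\ge1$.
- (S2) $S(1,p,q)=q$ if $|p|,|q|\le\theta$.
- (S3) $\|\nabla_{p,q}S\|=1+O(\omega^2)$ and $|\partial_tS|\le C$.

Let $(p_j,q_j)$ be the coordinates in the frame rotated by $jt\omega$:

$$p_j=p\cos(jt\omega)+q\sin(jt\omega),\qquad q_j=-p\sin(jt\omega)+q\cos(jt\omega).$$

Define

$$c_j=\chi_0(5^jp_j)\,\chi_0(5^jq_j/\omega),\qquad S=p+\sum_{j=0}^{J-1}c_j\,(p_{j+1}-p_j).$$

The function $c_j$ is supported in $P_j=\{|p_j|\le5^{-j},\ |q_j|\le\omega5^{-j}\}$. On $P_{j+1}$ we have $|p_j|\le\frac255^{-j}$ and $|q_j|\le\frac25\omega5^{-j}$. Thus the sets $P_j$ are nested, and $c_j=1$ near $P_{j+1}$. On $P_j$,

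$$|p_{j+1}-p_j|=|p_j(\cos t\omega-1)+q_j\sin t\omega|\le2\omega^25^{-j}.\tag{5}$$

This gives (S1). On $P_J$ the sum telescopes to $S=p_J$, which gives (S2).

Outside $P_0$ we have $S=p$. At any other point, let $j\le J-1$ be the largest index for which the point lies in $P_j$. Near that point, $S=p_j+c_j(p_{j+1}-p_j)$. By (5),

$$\partial S/\partial p_j=1+O(\omega^2),\qquad \partial S/\partial q_j=O(\omega),$$

so the gradient norm is $1+O(\omega^2)$. The variable $t$ enters through $(p_j,q_j)$, whose $t$-derivative has norm at most $j\omega\|(p,q)\|\le C$, and through $\cos t\omega$ and $\sin t\omega$. This proves (S3).

**The random layers.** Take two disjoint blocks $I_0,I_1$ of $n'=\lfloor n/2\rfloor$ coordinates each. Set

$$\rho_k=R(\omega^2\theta)^k,\qquad r_k=\omega^4\rho_k.$$

Let $G_0(y)=\sum_{i\in I_0}u_iy_i$, with independent uniform signs $u_i=\pm1/\sqrt{n'}$. For $k\ge1$, let

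$$G_k(y)=\frac{\sqrt2\,\rho_k}{n'}\sum_{i\in I_{k\bmod2}}\sin\Big(\frac{\sqrt{n'}\,y_i}{\rho_k}+\varphi_{ki}\Big),$$

with independent uniform phases $\varphi_{ki}$. The gradients of consecutive layers are orthogonal, and $\|\nabla G_k\|\le\sqrt2$.

Put $H_k=\|\nabla G_k\|^2-1$. Then $H_0=0$. For $k\ge1$, $H_k$ is the average of the $n'$ terms $\cos(2\sqrt{n'}y_i/\rho_k+2\varphi_{ki})$, so $\|\nabla H_k\|\le2/\rho_k$. Define

$$t_k=\prod_{j=1}^k\chi_{k-j}\Big(\frac{H_j}{\omega^2}\Big)\prod_{j=0}^{k-2}\chi_{k-2-j}\Big(\frac{G_j}{\theta r_{j+1}}\Big),$$

$$U_k=r_kS\Big(t_k,\frac{G_{k-1}}{r_k},\frac{G_k}{r_k}\Big)-G_{k-1},\qquad W_k=G_0+\sum_{j=1}^kU_j.$$

We take $W=W_K$, where $K\ge1$ is the least index with $r_K\le\varepsilon$. Then $K\le\ln(eR/\varepsilon)$.

**The gradient bound.** Let $\Omega_0=\mathbb R^n$, and for $k\ge1$ let

$$Z_k=\operatorname{supp}t_k\cap\{|G_{k-1}|\le r_k\},\qquad \Omega_k=\{t_k=1,\ |G_{k-1}|\le\theta r_k,\ |G_k|\le\theta r_k\}.$$

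We claim that $\Omega_k\subseteq Z_k\subseteq\operatorname{int}\Omega_{k-1}$. Only the second inclusion for $k\ge2$ needs an argument. Near a point of $Z_k$, every factor of $t_{k-1}$ equals one, by the nesting of the cutoffs. The last factor of $t_k$ forces $|G_{k-2}|<\theta r_{k-1}$. Finally, $|G_{k-1}|\le r_k<\theta r_{k-1}$. This proves the claim.

By induction and (S2), $W_k=G_k$ on $\Omega_k$, and

$$W_k=r_kS(t_k,G_{k-1}/r_k,G_k/r_k)\quad\text{near }Z_k.$$

On $Z_k$ we therefore have

$$\nabla W_k=\partial_pS\,\nabla G_{k-1}+\partial_qS\,\nabla G_k+r_k\,\partial_tS\,\nabla t_k.$$

There $|H_{k-1}|,|H_k|\le\omega^2$. By orthogonality and (S3), the sum of the first two terms has norm $1+O(\omega^2)$. For the third term,

$$r_k\|\nabla t_k\|\le C\sum_{j=1}^k\frac{2^{k-j}r_k}{\omega^2\rho_j}+C\sum_{j=0}^{k-2}\frac{2^{k-2-j}r_k}{\theta r_{j+1}}\le C\omega^2\sum_{i\ge0}(2\omega^2\theta)^i=O(\omega^2).$$

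Outside the closed set $Z_k$, (S1) gives $W_k=W_{k-1}$. Hence $\|\nabla W_k\|=1+O(\omega^2)$ everywhere, with a constant independent of $k$. Also

$$|W-G_0|\le\sum_{k\ge1}r_k\le\omega^2R/4.\tag{6}$$

This proves part 1.

**The value at a fixed point.** Call $y$ *$k$-good* if $|H_j(y)|\le\omega^2/2$ and $|G_j(y)|\le\theta r_{j+1}/2$ for all $j\le k$. A $k$-good point lies in $\operatorname{int}\Omega_k$. In particular, a $K$-good point has $|W(y)|=|G_K(y)|\le\varepsilon$.

We have $\theta r_{j+1}=\theta^2\omega^6\rho_j$. For fixed $\|y\|\le R$, Hoeffding's inequality applied to each $G_j$ and $H_j$ gives

$$\mathbb P\{y\text{ is not }K\text{-good}\}\le(4K+2)e^{-n'\theta^4\omega^{12}/16}\le(4K+2)\exp(-ne^{-C/\omega}).\tag{7}$$

For $\|y\|>R$, it gives $|G_0(y)|\le\omega^2\|y\|/4$ outside an event of no larger probability. Together with (6), this proves part 2. ∎

**Proof of Corollary 2.** Use the same construction with $n=d$, $R=2^N$, $K=3N$ and $\omega=c\sqrt{\kappa-1}$. Let $W^{(k)}$ be obtained from $G_k+\sum_{j=k+1}^KU_j$ by setting to one, in every $t_j$, the factors that involve a layer of index at most $k$. Then $W^{(k)}$ depends only on the layers $k,\dots,K$, and it agrees with $W$ near every $k$-good point.

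Run the algorithm while answering its $i$-th query from $W^{(k_i)}$, where $k_i=K+1-i$. Stop this run if it asks a query of norm above $R$. The $i$-th query is independent of the layers $0,\dots,k_i$. It is therefore $k_i$-good except with the probability in (7).

If all queries are good in this sense, the run coincides with the true run on $W$. Moreover, $|W|\le|G_{k_i}|+\sum_{j>k_i}r_j\le2^{-N}$ at each query. The failure probability is at most $N(12N+2)\exp(-de^{-C/\omega})$.

The same argument applies to $f=W/(1+C_0\omega^2)$, which has the required gradient bounds when $c$ is small. Averaging yields a fixed realization with the stated probability. ∎

## Appendix B. Proof of Lemma 3

**Case $\kappa\le2$.** Take $\omega=c\sqrt{\kappa-1}$, with an absolute $c$ so small that $\iota=(C_0+1)\omega^2$ satisfies $1+\iota<\kappa(1-\iota)$. Let $W$ be given by Lemma 1 with accuracy $\varepsilon/2$, and put

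$$V(y)=\frac{W(y)+\omega^2\sqrt{\|y\|^2+\varepsilon^2}}{\kappa(1-\iota)}.$$

The claims follow with $L'=(1+\iota)/(\kappa(1-\iota))$ and $\ell=\omega^2/(\kappa(1-\iota))$.

**Case $\kappa>2$.** Fix $\kappa_1\in(2,\kappa)$ and put $\vartheta_0=\arcsin(1/\kappa_1)$. For $\vartheta\in[\vartheta_0,\pi/2]$ and $\varphi\in[0,\pi]$, define

$$\psi(\vartheta,\varphi)=\frac{\sin(\min\{\varphi-\vartheta,\vartheta\})}{\sin\vartheta}.$$

This function is Lipschitz and takes values in $[-1,1]$. It equals $-1$ at $\varphi=0$ and equals $1$ for $\varphi\ge2\vartheta$. Away from $\varphi=2\vartheta$,

$$\psi^2+(\partial_\varphi\psi)^2\le\kappa_1^2,\qquad \partial_\varphi\psi\ge\sqrt{1-\psi^2}.$$

For small $\iota>0$, choose a smooth nonincreasing $\vartheta(r)$ that equals $\pi/2$ near zero, equals $\vartheta_0$ for $r\ge\varepsilon/4$, and satisfies $|r\vartheta'(r)|\le\iota$. This is possible because $1/r$ is not integrable at zero. Let $u$ be a uniform unit vector and $\varphi(y)$ the angle between $y$ and $u$. Put

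$$V_0(y)=\|y\|\,\psi(\vartheta(\|y\|),\varphi(y)).$$

In the polar frame $(e_r,e_\varphi)$, we have $\nabla V_0=\psi e_r+\partial_\varphi\psi\,e_\varphi+O(\iota)$ almost everywhere. The implied constants depend only on $\kappa_1$.

Consider the unit vector field $X=\psi e_r+\sqrt{1-\psi^2}\,e_\varphi$. It satisfies $\langle\nabla V_0,X\rangle\ge1-O(\iota)$. It is continuous across the axis, equals $-u$ near the origin, and is homogeneous of degree zero outside a ball. It is therefore uniformly continuous.

Convolve $V_0$ with a smooth radial probability density of sufficiently small support. The result $V_1$ satisfies $|V_1-V_0|\le\varepsilon/2$ and

$$1-C\iota\le\langle\nabla V_1,X\rangle\le\|\nabla V_1\|\le\kappa_1+C\iota.$$

Set $V=\ell V_1$ with $\ell=1/(\kappa(1-C\iota))$. For small $\iota$, the gradient bounds hold with some $L'<1$.

If $\|y\|\le\varepsilon/4$, then $|V_0(y)-\|y\||\le\varepsilon/2$. Otherwise $V_0(y)=\|y\|$ unless $\varphi(y)<2\vartheta_0$. This spherical cap has probability at most $(\sin2\vartheta_0)^{n-1}$. Since $1/\sin2\vartheta_0=\kappa_1^2/(2\sqrt{\kappa_1^2-1})$, choosing $\kappa_1$ close to $\kappa$ gives any $E<E_-$. ∎

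## Appendix C. Proof of Lemma 4

Let $y\in\mathbb B(x,R/2)$ and $0<\rho\le R/2$. Put

$$P=\min\{R/2,\ \rho/\sqrt{\kappa-1}\},\qquad e(\rho)=2\sqrt{\kappa-1}+\rho/R.$$

Take $u_\pm$ from Fact 1 on $\mathbb B(y,P)$. For a unit vector $u$ we have $\|Pu-v\|\le P-\langle u,v\rangle+\|v\|^2/(2P)$. Also $(1-1/\kappa)P+\rho^2/(2P)\le\rho e(\rho)$. Comparing $f(y+v)$ with $f(y+Pu_+)$ and with $f(y-Pu_-)$ therefore gives, for $\|v\|\le\rho$,

$$\langle u_+,v\rangle-\rho e(\rho)\le f(y+v)-f(y)\le\langle u_-,v\rangle+\rho e(\rho).$$

It follows that $\|u_+-u_-\|\le2e(\rho)$. Writing $u(y,\rho)=u_+$, we obtain

$$|f(y+v)-f(y)-\langle u(y,\rho),v\rangle|\le3\rho e(\rho)\qquad(\|v\|\le\rho).\tag{8}$$

Comparing (8) at the radii $\rho$ and $\rho/2$ gives $\|u(y,\rho)-u(y,\rho/2)\|\le9e(\rho)$. Put $u=u(x,2r)$. For $y\in\mathbb B(x,r)$, comparing (8) on $\mathbb B(y,r)\subseteq\mathbb B(x,2r)$ gives $\|u(y,r)-u\|\le15e(2r)$.

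Choose $j\ge0$ with $t\le2^{-j}r<2t$. Summing over the dyadic radii,

$$\|u(y,2^{-j}r)-u\|\le C\big((j+1)\sqrt{\kappa-1}+r/R\big).$$

Now apply (8) with $\rho=2^{-j}r$. ∎

## Appendix D. Proof of Lemma 5

Write $f=f^c$. Averaging $O(1+\sigma^2a^{-2}\ln(2m/\delta''))$ measurements at a point gives every $f^i$ within $a$, with probability at least $1-\delta''$. Taking the maximum after averaging gives $f$ within $a$. A union bound over $e^{O(d)}$ points costs only a polynomial factor.

**Random search, for any $\kappa$.** Take $\zeta<1/(3\kappa)$. Define the acute angle $\varphi$ by $\sin\varphi=1/\kappa-3\zeta$, and let $r=R\cos\varphi$. By Fact 1, some unit vector $u$ satisfies $f(y+Ru)\le f(y)-R/\kappa$. If the angle between $s$ and $u$ is at most $\varphi$, then $\|rs-Ru\|\le R\sin\varphi$, and so

$$f(y+rs)\le f(y)-3\zeta r.$$

This cap has measure $(\sin\varphi)^{d+o(d)}$. Draw $(\sin\varphi)^{-d-o(d)}\ln(2/\delta')$ directions, evaluate $f(y+rs)$ within $\zeta r$ for each, and keep the best. Its true value is at most $f(y)-\zeta r$. For small $\zeta$, this proves the lemma for any $E>\ln\kappa$.

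**Reweighted samples, for $\kappa$ near one.** Put

$$r=\frac R{40C_1},\qquad \theta_1=\exp\Big(1-\frac1{40C_1\sqrt{\kappa-1}}\Big),\qquad t=\theta_1r.$$

There is an absolute $\kappa_0>1$ such that, for $\kappa\le\kappa_0$, we have $\theta_1\le1/2$ and $16\theta_1^2\le e^{-c/\sqrt{\kappa-1}}$. Let $u$ be given by Lemma 4 on $\mathbb B(y,R)$. The error in that lemma is at most $t/20$ at scale $t$, and at most $r/20$ at scale $r$.

Let $\Pi$ be the projection onto $\mathbb B(0,r)$, and define

$$\tilde f(z)=f(y+\Pi z)-f(y),\qquad F(v)=\mathbb E\tilde f(Z+tv),\qquad Z\sim\mathcal N\Big(0,\frac{r^2}{16d}I\Big).$$

We have $\|Z\|\le r/2$ with probability $1-o(1)$. Hence, for large $d$ and all unit vectors $v$,

$$|F(v)-F(0)-t\langle u,v\rangle|\le t/16.$$

We estimate all the values $F(v)$ from one sample by Gaussian reweighting, as in Carmon et al. (2023). Let $w_v$ be the ratio of the density of $Z+tv$ to that of $Z$. Then

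$$F(v)=\mathbb E[\tilde f(Z)w_v(Z)],\qquad |\tilde f|\le r,\qquad \mathbb Ew_v(Z)^2=e^{16\theta_1^2d}.$$

Take a group of $C\theta_1^{-2}e^{16\theta_1^2d}$ samples. By Chebyshev's inequality, with probability at least $3/4$ the empirical mean of $\tilde fw_v$ is within $t/32$ of $F(v)$ and the mean weight is at most two. Evaluating $\tilde f$ within $t/64$ then gives a total error of at most $t/16$.

Fix a $1/2$-net of the unit sphere with at most $5^d$ points. The median over $O(d+\ln(1/\delta'))$ groups has error at most $t/16$ at every net point, with the required probability.

Some net point has inner product at most $-7/8$ with $u$. The net point $v$ with the smallest estimate therefore has $\langle u,v\rangle\le-7/8+4/16=-5/8$. By Lemma 4 at scale $r$, we get $f(y+rv)\le f(y)-r/2$. This proves the lemma for $\kappa\le\kappa_0$.

For $\kappa_0<\kappa\le2$ we use random search. Since $\ln\kappa\le\ln2<1$, we can decrease $c$ in (4) so that $\ln\kappa\le E_+$ on this range. ∎

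## Appendix E. Proof of Proposition 7

**Estimates.** Evaluate $f^0$ and $f^c$ at each sampled point within $\epsilon\nu/(8d)$, as in Appendix D. Estimate $f^c_\nu(x)$ by averaging $f^c(x+\nu b)$. Estimate the two gradients by averaging

$$\frac d\nu\big(f(x+\nu s)-f(x+\nu s')\big)s,\qquad f\in\{f^0,f^c\},$$

with independent $s,s'$. By (1), this vector has mean $\nabla f_\nu(x)$, and its norm is at most $2d$. By Hoeffding's inequality, Step 1 needs $\mathrm{poly}(d/\alpha_0,\ln(1/\delta'))$ measurements for failure probability $\delta'$. The one-sided estimate $\hat\alpha$ is an $\epsilon/2$-accurate estimate shifted by $\epsilon/2$.

We first analyze the algorithm on the event that all estimates and all calls to Lemma 5 succeed, and that every point $y$ sampled in Step 1 satisfies

$$|f^c(y)-f^c_\nu(x)|\le\alpha_0/2.\tag{9}$$

We show by induction that each round starts with $\alpha(x)\ge\alpha_0$. This holds initially, since $\alpha(x_0)\ge\beta-\nu\ge\beta/2$. Together with (9), it makes Step 1 safe.

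**Steps 3 and 4.** For $\alpha\ge\alpha_0$ we have $\lambda(\alpha)\le\eta/\alpha_0$ and $|\lambda'(\alpha)|\le\eta/\alpha_0^2$. Hence

$$\|g-\nabla f^0_\nu(x)-\lambda(\hat\alpha)\nabla f^c_\nu(x)\|\le\eta/8,\qquad \|g-\nabla B(x)\|\le\eta/4.$$

Since also $\lambda(\hat\alpha)\alpha(x)\le\eta$, a pair returned in Step 3 is an $\eta$-KKT pair.

In Step 4 we have $\alpha(x)\ge2\alpha_0$ and $\gamma\le\alpha_0$, so $\alpha\ge\alpha_0$ along the step. On this segment $\nabla B$ is Lipschitz with constant

$$\frac d\nu\Big(1+\frac\eta{\alpha_0}\Big)+\frac\eta{\alpha_0^2}\le\frac{3d}{\alpha_0^2}.$$

Thus $B$ decreases by at least $\gamma\eta/2-3d\gamma^2/(2\alpha_0^2)=\gamma\eta/4$.

**Step 2.** By (9), the starting point has $-4\alpha_0\le f^c\le-\alpha_0/2$. Each call to Lemma 5 lowers $f^c$, and the total distance traveled is at most $3\nu/\zeta=o(1)$. So $-\beta\le f^c\le0$ on every ball of radius $R=\alpha_0/2$ that is used. Lemma 5 therefore applies, and its measurements are safe.

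The final point has $f^c\le-2\nu$, and hence $\alpha\ge\nu\ge\alpha_0$. The objective $f^0_\nu$ has increased by at most $\nu+3\nu/\zeta\le4\eta/\zeta$. The barrier term has decreased by at least

$$\eta\ln\frac1{3\alpha_0}-\eta\ln\frac2\nu=\eta\ln\frac\nu{6\alpha_0}.$$

By (3), $\nu/\alpha_0\to\infty$. For large $d$, the barrier $B$ therefore decreases by at least $\eta$.

**Number of rounds and probability.** Put $c_\beta=1+\ln(1+2/\beta)$. Then $B\ge\inf f^0$ and $B(x_0)-\inf f^0\le\Delta+c_\beta\eta$. Consequently there are $O(1/(\gamma\eta))$ rounds, and every iterate satisfies

$$\alpha(x)\ge e^{-c_\beta-\Delta/\eta}.\tag{10}$$

We stop the algorithm if it exceeds this number of rounds.

For $C_*\ge1$ we have $\alpha_0\ge\nu/\sqrt d$. So Step 1 samples at most $(d/\eta)^C$ points in total, with $C$ independent of $C_*$. By Fact 2, each violates (9) with conditional probability $O((d/\eta)^{-cC_*^2})$. Choose $C_*$ large and $\delta'$ an inverse polynomial in $d/\eta$. A union bound over the first failure completes the proof. ∎

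## Appendix F. Proof of Theorem 8

**Upper bounds.** In case (a), $\alpha_0=d^{-1/2+o(1)}$, while the right side of (10) is at least $d^{-1/2+c}$. By induction Step 2 is never entered, so Assumption 2 is not used and the cost is polynomial.

The upper bound in (b) follows from Proposition 7 and Lemma 5, because $\mathrm{poly}(d/\eta)=e^{o(d)}$.

For (c), run Algorithm 1 with $\alpha_0=\min\{\nu,e^{-c_\beta-\Delta/\eta}/3\}$. Again Step 2 is never entered. Condition (9) is not needed, and the cost is $\mathrm{poly}(d/\alpha_0)$.

**The hard problem.** It suffices to use one constraint, since the others can be very negative constants. Fix $0<E'<E<E_-$ and $k\ge1$. Take $\ell,L'$ from Lemma 3, and choose $a\in(0,\ell]$ with $(1+a)(L'+2a)\le1$. Constants below may depend on these choices, but not on $d$ or $\eta$.

Write $x=(h,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ and $w=(z,y)$, and let $x_0=0$. Define

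$$\mu(h)=\int_0^{4\beta/a}\frac{a\,dt}{1+e^{k(h-t)}},\qquad Q(x)=a|z|+\ell\|y\|.$$

The function $\mu$ is smooth and decreasing, and

$$0<\mu\le4\beta,\qquad \mu(0)\ge2\beta,\qquad |\mu'|\le\min\{a,k\mu\},\qquad \mu(h)\le Ce^{-kh}.$$

The function $Q_\nu$ depends only on $w$, and it is convex and even. It satisfies $Q_\nu\ge Q\ge a\|w\|$, and its minimum is $Q_\nu(0)\in[0,\nu]$.

Put $T=4\beta+1$. Let $\Theta$ be smooth and odd, with $0\le\Theta'\le1$, $\Theta(t)=t$ for $|t|\le T$, and $\Theta$ constant on $[T+1,\infty)$. Take $V$ from Lemma 3 with $n=d-2$, $\varepsilon=e^{-Ed}$ and $R=(4T+2)/\ell$. The random constraint and its deterministic counterpart are

$$f(x)=\Theta\big(V(y)+a\sqrt{z^2+\varepsilon^2}-\mu(h)-Q_\nu(0)\big),$$

$$\bar f(x)=\Theta\big(Q(x)-\mu(h)-Q_\nu(0)\big).$$

For every fixed $x$, Lemma 3 gives

$$\mathbb P\{|f(x)-\bar f(x)|>2\varepsilon\}\le Cde^{-Ed}.\tag{11}$$

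For $\|y\|>R$ this holds because, outside the exceptional event, both arguments of $\Theta$ are at least $T+1$.

Put $h_*=\Delta/((k+3)\eta)-2$. The objective $f^0$ is a smooth convex function of $h$, with derivative $-(k+3)\eta$ for $h\le h_*+1$ and derivative zero for $h\ge h_*+2$. Its initial gap is at most $\Delta$, and it is 1-Lipschitz for large $d$.

The constraint $f$ is $(L'+2a)$-Lipschitz, and $\|\nabla f\|\ge\|\nabla V\|\ge1/\kappa$ wherever $|f|<T$. By (11), $f(0)\le-2\beta+2\varepsilon$ with probability $1-o(1)$. On that event Assumptions 1 and 2 hold.

**Visible KKT pairs have a tiny margin.** Let

$$A_0=\mu(h_*-1)\le C\exp\Big(-\frac k{k+3}\frac\Delta\eta\Big),$$

and let $A\ge A_0$ be any sequence tending to zero. Call $x$ *ordinary* if

$$|f_\nu(x)-\bar f_\nu(x)|\le A\quad\text{and}\quad\|\nabla f_\nu(x)-\nabla\bar f_\nu(x)\|\le A.$$

We claim that, for large $d$, every $\eta$-KKT pair $(x,\lambda)$ of $(f^0,f)$ with ordinary $x$ satisfies

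$$-(2k+5)A\le f_\nu(x)\le0.\tag{12}$$

Since $\bar f_\nu(x)\le A$, we have $\bar f\le A+2\nu<1$ on $\mathbb B(x,\nu)$. The argument of $\Theta$ in $\bar f$ also exceeds $-T$. So $\Theta$ acts as the identity near this ball, and

$$\bar f_\nu=Q_\nu-Q_\nu(0)-\mu_\nu\quad\text{near }x.$$

Write $M=\mu_\nu(x)$. If $h\ge h_*$, then $M\le A$ and $f_\nu(x)\ge-2A$, which gives (12).

If $h<h_*$, the $h$-component and the $w$-components of (KKT.3) give

$$\lambda\big(\min\{a,kM\}+A\big)\ge(k+2)\eta,\qquad \lambda\|\nabla Q_\nu(x)\|\le\eta+\lambda A.\tag{13}$$

From $\bar f_\nu(x)\le A$ we get $a\|w\|\le M+A+\nu$. By convexity, $Q_\nu(x)-Q_\nu(0)\le\|\nabla Q_\nu(x)\|\,\|w\|$. Inserting these bounds into (KKT.2) yields

$$\lambda M\le(\eta+\lambda A)(1+\|w\|)\le(\eta+\lambda A)\Big(1+\frac{M+A+\nu}a\Big).$$

Multiply by $\min\{a/M,k\}$ and use $A+\nu\to0$. For large $d$,

$$\lambda\min\{a,kM\}\le(\eta+\lambda A)(k+3/2).$$

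Together with the first inequality in (13), this gives $\lambda A\ge\eta/(2k+5)$. Now (KKT.2) implies (12).

**The output is ordinary.** Assume also $A\ge e^{-E'd}$. Consider an algorithm with $N\le e^{E'd}$ measurements under $\mathcal N(0,\sigma^2)$ noise. Its run on $(f^0,\bar f)$ is independent of $V$.

Given $V$, couple this reference run with the run on $(f^0,f)$, using the same internal randomness and a maximal coupling at each measurement. Two such Gaussians whose means differ by at most $2\varepsilon$ have total variation distance at most $\varepsilon/\sigma$. Applying (11) at the reference queries, the runs differ with probability at most

$$N(Cde^{-Ed}+\varepsilon/\sigma)=o(1).$$

Both constraints are bounded, so (11) gives $\mathbb E|f(x)-\bar f(x)|\le Cde^{-Ed}$ for every fixed $x$. By (1) and Markov's inequality, the reference output fails to be ordinary with probability at most $Cd^2e^{-Ed}/(\nu A)=o(1)$.

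Suppose the algorithm succeeds with probability at least $1-\delta$ on every admissible problem. Then, with probability at least $1-\delta-o(1)$ over $V$ and the run, it succeeds on $(f^0,f)$ and its output satisfies (12).

**The lower bound in (b).** Put

$$\varsigma=\frac{a\nu}{36\sqrt d},\qquad A=\frac{a\varsigma}{4k+10}=e^{-o(d)}.$$

For some $\iota>0$ we eventually have $\frac12\ln d\le(1-\iota)\Delta/\eta$. Choose $k$ with $k/(k+3)\ge1-\iota/2$. Then

$$A_0\le Cd^{-1/2}e^{-\iota\Delta/(2\eta)}=o(\nu/\sqrt d),$$

so $A\ge A_0$ for large $d$.

Choose a smooth $\Gamma$ with $\Gamma(t)=t$ for $t\le0$, with $1\le\Gamma'\le1+a$, and with $\Gamma(t)\ge t+a(t-\varsigma)_+$. The constraint $\Gamma\circ f$ is admissible whenever $f$ is. The two constraints have the same feasible set and agree on it. A run that is safe for $f$ is therefore identical, under the same noise, to the run for $\Gamma\circ f$.

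Let $x$ satisfy (12), so that $|f_\nu(x)|\le a\varsigma/2$. Then $\Theta$ acts as the identity in the definition of $f$ on $\mathbb B(x,\nu)$. Condition on all coordinates of $b$ except the $z$-coordinate $b_2$. The variable $z'=z+\nu b_2$ is then uniform on an interval of some half-length $\nu\rho$, and $f(x+\nu b)$ is within $\varepsilon$ of $a|z'|$ plus a constant.

The density of $|z'|$ is at most $1/(\nu\rho)$, so its mean distance from any constant is at least $\nu\rho/4$. By Hölder's inequality, for $d\ge6$,

$$\mathbb E\rho=2\,\mathbb E|b_2|\ge\frac{2(\mathbb Eb_2^2)^{3/2}}{(\mathbb Eb_2^4)^{1/2}}\ge\frac2{\sqrt{3(d+2)}}\ge\frac1{\sqrt d}.$$

It follows that

$$\mathbb E\big(f(x+\nu b)-f_\nu(x)\big)_+=\tfrac12\,\mathbb E|f(x+\nu b)-f_\nu(x)|\ge\frac{a\nu}{8\sqrt d}-\varepsilon\ge3\varsigma,$$

and therefore

$$(\Gamma\circ f)_\nu(x)\ge f_\nu(x)+a\big(2\varsigma-|f_\nu(x)|\big)\ge a\varsigma>0.$$

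So $x$ violates (KKT.1) for $\Gamma\circ f$. A safe algorithm with $N\le e^{E'd}$ would thus fail on some admissible problem with probability at least $1-\delta-o(1)>\delta$. Hence $N_{\rm safe}>e^{E'd}$ for all large $d$. Let $E'\uparrow E_-$.

**The lower bound in (c).** Take $A=\max\{A_0,e^{-E'd}\}$ and compare $f$ with $f+(2k+6)A$. For large $d$, the second constraint is admissible on the same event as the first. Every point satisfying (12) violates its condition (KKT.1).

By the chain rule for relative entropy and Pinsker's inequality, the two runs have total variation distance at most $(k+3)A\sqrt N/\sigma$. An algorithm with $N\le e^{E'd}$ that succeeds on both needs this distance to be at least $1-2\delta-o(1)$. This forces $N\ge cA^{-2}$. Hence, for large $d$,

$$\ln N_{\rm any}\ge\min\Big\{E'd,\ \frac{2k}{k+3}\frac\Delta\eta-O(1)\Big\}.$$

Since $k$ can be arbitrarily large and $E'$ arbitrarily close to $E_-$, the theorem follows. ∎
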